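# A Short Proof of Merging for Loss-Based Variational Bayes Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Frazier, Loaiza-Maya, Martin and Koo (2021): predictions based on a variational approximation to a Gibbs posterior merge, in total variation, with those based on the Gibbs posterior itself. The proof combines a pointwise bound on the posterior density with the non-negativity of one Kullback–Leibler divergence. It treats both posteriors at once, and needs neither a posterior tail bound nor a result that transfers concentration from one to the other. Dependent data, misspecification and growing dimension are all covered. The original statement omits three conditions on which its proof relies. We state them, and show by example that the theorem is false if any one is removed.

**Keywords:** Gibbs posteriors; variational inference; merging of predictive distributions; scoring rules; model misspecification

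## 1. Introduction

When a predictive model is misspecified, a forecaster may prefer to update beliefs using the scoring rule by which forecasts will be judged, in place of the likelihood. The result is a Gibbs posterior (Zhang, 2006; Bissiri et al., 2016), which can be hard to sample when there are many parameters. Frazier, Loaiza-Maya, Martin and Koo (2021), hereafter FLMK, replace it with a variational approximation, and call the resulting forecast the Gibbs variational predictive (GVP). Their main theorem says that the GVP merges with the exact Gibbs predictive. A companion theorem says that it also merges with the best predictive in the model.

The proof of these results is, however, indirect. FLMK first seek an exponential tail bound for the Gibbs posterior, using a quadratic expansion of the score and the method of Shen and Wasserman (2001). Two lemmas of Zhang and Gao (2020) then turn this bound into an exponential moment and carry it over to the variational posterior. A Hellinger argument completes the proof.

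Other tools shorten this route but retain its stages. The shortest version of which we are aware bounds the posterior tail by the usual ratio argument (see, e.g., Miller, 2021), and transfers the bound using the duality inequality of Ray and Szabó (2022). Nguyen et al. (2026) give a concise transfer theorem that requires only posterior consistency. It assumes a bounded Kullback–Leibler (KL) error, whereas here the error may be of any order below the sample size. Related predictive results rest on asymptotic normality (Wang and Blei, 2019), or take posterior concentration as a hypothesis (McLatchie et al., 2024).

In this paper we remove both the tail bound and the transfer. We show directly that the average shortfall in score under *any* distribution on the parameters is controlled by its KL divergence from the Gibbs posterior. Both theorems follow by averaging one pointwise inequality, with the exact posterior being the case of zero divergence.

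The ingredients are classical. Bounding a normalizing constant by restricting it to a neighborhood goes back at least to Schwartz (1965). The KL identity that we use underlies the PAC-Bayes bounds of Zhang (2006), Catoni (2007) and Alquier et al. (2016), and our key inequality is a deterministic relative of those bounds. Knoblauch (2019) and Mildner et al. (2025) also obtain consistency directly from the variational objective. The closest result is Theorem 7 of the latter paper, which assumes coercive, lower semicontinuous losses, almost sure convergence, and a suitable comparison sequence in the variational family. Our contribution is to show that one elementary inequality suffices for the theorems of FLMK, and to identify the hypotheses that their statements need.

The second point calls for a qualification. Read literally, the two theorems are false, since their Assumptions 1–3 place no restriction on, for instance, the variational family. We prove the theorems with the conditions that the original argument uses tacitly made explicit, and we add nothing else.

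Section 2 sets out the framework, and Section 3 states the results. Section 4 uses three toy models to show that none of the tacit conditions can be dropped, and Section 5 concludes. The assumptions and all proofs are in Appendix A.

## 2. Setup and Loss-Based Prediction

### 2.1 Preliminaries and Notation

The observations $y_1,y_2,\dots$ come from a process with law $P_0$, whose dependence structure is unrestricted. For each $\theta\in\Theta\subseteq\mathbb R^{d_n}$, the model supplies a distribution $P_\theta^{(t)}$ for observation $t+1$ given the first $t$. The space $\Theta$ may grow with the sample size $n$, and the prior probability measure $\Pi$ may change with it. All functions and suprema below are taken to be measurable.

We write $d_{\rm TV}\{P,P'\}=\sup_A|P(A)-P'(A)|$. The KL divergence is $\mathrm D(Q\|Q')=\int\log(\mathrm dQ/\mathrm dQ')\,\mathrm dQ$ if $Q\ll Q'$, and $+\infty$ otherwise. It is non-negative by Jensen's inequality.

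### 2.2 Exact and Variational Updating

Given a real-valued, positively oriented scoring rule $s$, put
$$
S_n(\theta)=\sum_{t=0}^{n-1}s\big(P^{(t)}_\theta,y_{t+1}\big),\qquad \mathcal S(\theta)=\lim_n\mathbb E\,[S_n(\theta)/n].
$$
Let $\theta_\star$ maximize $\mathcal S$. The optimal predictive and the *score gap* are
$$
P_\star^{(n)}=P_{\theta_\star}^{(n)},\qquad g(\theta)=\mathcal S(\theta_\star)-\mathcal S(\theta)\ge0 .
$$
The Gibbs posterior $\Pi_w$ has density
$$
f(\theta)=\frac{\exp\{wS_n(\theta)\}}{\int_\Theta\exp\{wS_n\}\,\mathrm d\Pi} \tag{1}
$$
with respect to $\Pi$. The scale $w$ may depend on $n$ and on the data, subject to $w\ge\underline w$ for a constant $\underline w>0$.

Each probability measure $Q$ on $\Theta$ yields a predictive $P_Q^{(n)}=\int P_\theta^{(n)}\,\mathrm dQ(\theta)$. The exact Gibbs predictive is $P^{(n)}_{\Pi_w}$.

**Definition 1.** Let $\mathcal Q$ be a family of probability measures on $\Theta$. A variational posterior is any $\widehat Q\in\mathcal Q$ such that
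$$
\mathrm D(\widehat Q\|\Pi_w)\le\inf_{Q\in\mathcal Q}\mathrm D(Q\|\Pi_w)+o_p(n).
$$
The GVP is $P^{(n)}_{\widehat Q}$.

This definition includes exact minimizers, as well as the $o_p(1)$-approximate minimizers allowed by FLMK.

## 3. Accuracy of the GVP

### 3.1 Overview

Up to an error of order $o_p(n)$, the log-density $\log f$ is at most $-wng$. On the other hand,
$$
0\le \mathrm D(Q\|\Pi)=\mathrm D(Q\|\Pi_w)+\int\log f\,\mathrm dQ .
$$
Hence $\int g\,\mathrm dQ$ vanishes whenever $\mathrm D(Q\|\Pi_w)=o_p(n)$. Parameters with a small score gap give predictions close to $P_\star^{(n)}$, and therefore so does $Q$.

### 3.2 Merging Results

Assumptions 1–3 in Appendix A are those of FLMK, and Assumption 4 collects the conditions left tacit there. The first result is their main theorem.

**Theorem 1.** *Under Assumptions 1, 3 and 4, $d_{\rm TV}\{P^{(n)}_{\widehat Q},P^{(n)}_{\Pi_w}\}\to0$ in probability.*

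The second result identifies the predictive that both approach.

**Theorem 2.** *Under Assumptions 1, 3 and 4, $d_{\rm TV}\{P^{(n)}_{\widehat Q},P^{(n)}_\star\}\to0$ in probability. The same holds with $\widehat Q$ replaced by any data-dependent probability measure $Q_n$ for which $\mathrm D(Q_n\|\Pi_w)=o_p(n)$.*

**Remark 1.** The quadratic expansion in Assumption 2 is not needed for either theorem. Its only role here is as one way of checking Assumption 4(iii). For a fixed Euclidean parameter space, Assumptions 1 and 2 already imply that condition (Lemma 1).

## 4. Three Toy Models

Assumption 4 asks for (i) an adequate variational family, (ii) continuity of the predictives at $\theta_\star$, and (iii) continuity of the limiting score at $\theta_\star$. Each model below satisfies Assumptions 1–3 and two of these conditions, yet the conclusions of both theorems fail.

Throughout, $y_t\equiv0$, $w=1$, $\epsilon_n=n^{-1/4}$, and the metric is Euclidean. We use the proper score $s(P,y)=-\{y-m(P)\}^2/2$, where $m(P)$ is the mean of $P$. The predictives $P_\theta$ do not vary with time, and $\theta_\star=0$ with $P_\star=N(0,1)$.

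In each case
$$
S_n(\theta)/n=\mathcal S(\theta)=-\theta'\Sigma_n\theta/2
$$
for a diagonal matrix $\Sigma_n$ with diagonal entries at least one. Assumptions 1 and 2 therefore hold, with $\Delta_n=0$ and $R_n=0$. The prior gives mass at least $e^{-\sqrt n}=e^{-n\epsilon_n^2}$ to the ball of radius $\epsilon_n$, so Assumption 3 holds too.

**Example 1: Condition (i) fails.** Let $\Pi$ be uniform on $\Theta=[-1,1]$, and let $P_\theta=N(\theta,1)$. Then $\Sigma_n=1$ and $\Pi_w$ is $N(0,1/n)$ truncated to $\Theta$, so the exact predictive tends to $N(0,1)$. With $\mathcal Q=\{\Pi\}$, the GVP is a fixed distribution with variance $4/3$.

**Example 2: Condition (ii) fails.** Modify Example 1 by setting $P_\theta=N(\theta,4)$ for $\theta>0$, which leaves $\Pi_w$ unchanged. Let $\mathcal Q$ consist of all distributions on $(0,1]$. For such $Q$,
$$
\mathrm D(Q\|\Pi_w)=\mathrm D\{Q\|\Pi_w(\cdot\mid\theta>0)\}+\log2 .
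$$
The minimizer is thus $\Pi_w(\cdot\mid\theta>0)$, with divergence $\log 2$. The GVP tends to $N(0,4)$, while the exact predictive tends to $\frac12N(0,1)+\frac12N(0,4)$.

**Example 3: Condition (iii) fails.** Let $e_j$ be the $j$th coordinate vector. For $n\ge2$, take
$$
\Theta=\{0\}\cup\{e_j/j:1\le j\le n\},\qquad P_{e_j/j}=(1-j^{-1})N(0,1)+j^{-1}N(j,1).
$$
Each of these mixtures has mean one, so $\Sigma_n=\mathrm{diag}(1,4,\dots,n^2)$. Condition (ii) holds because $d_{\rm TV}\{P_\theta,P_\star\}\le\|\theta\|$.

Let $\Pi$ put mass $1/2$ on each of $e_1$ and $e_n/n$, so that $\Pi_w=\Pi$. Let $\mathcal Q$ contain only the point mass at $e_1$, whose divergence from $\Pi_w$ is $\log2$. The GVP is $N(1,1)$, while the exact predictive tends to $\frac12N(0,1)+\frac12N(1,1)$.

## 5. Discussion

Merging of the GVP does not depend on the local shape of the Gibbs posterior. In particular, the theorems extend to scores and models with no quadratic expansion, which FLMK note are outside the scope of their analysis. They also hold without an upper bound on $w$, and with any optimization error of order $o_p(n)$.

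Neither theorem asserts a rate of convergence, and we make no claim about the contraction rates in the intermediate lemmas of FLMK. Our finite-sample bound involves the uniform error $\sup_\Theta|S_n/n-\mathcal S|$, so sharp rates would in general call for a localized argument.

## Appendix A. Theoretical Results

Let $d$ be a metric on $\Theta$, and write $\Theta(r)=\{\theta\in\Theta:d(\theta,\theta_\star)\le r\}$. The Euclidean norm is $\|\cdot\|$, and $\epsilon_n\to0$ is a positive sequence. Constants do not depend on $n$.

### A.1 Assumptions and Discussion

We first restate the three assumptions of FLMK.

**Assumption 1.**

(i) $\delta_n:=\sup_\Theta|S_n/n-\mathcal S|=o_p(1)$.

(ii) For each $\epsilon\ge\epsilon_n$ there is a $C>0$ such that $g\ge C\epsilon^2$ outside $\Theta(\epsilon)$.

**Assumption 2.** Write $h=\theta-\theta_\star$. There are positive definite matrices $\Sigma_n$ and random vectors $\Delta_n$ for which:

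(i) $S_n(\theta)-S_n(\theta_\star)=\langle h,\Delta_n\rangle-\frac n2\|\Sigma_n^{1/2}h\|^2+R_n(\theta)$;

(ii) $\rho_n(r):=\sup_{\Theta(r)}|R_n(\theta)|/(1+n\|h\|^2)$ satisfies $\rho_n(M_n/\sqrt n)=o_p(1)$ whenever $M_n/\sqrt n\to0$;

(iii) $\|\Sigma_n^{-1/2}\Delta_n\|=O_p(1)$.

**Assumption 3.** There is a $C>0$ such that $\log\Pi\{\Theta(\epsilon)\}\ge-Cn\epsilon^2$ for all $\epsilon>\epsilon_n$.

For the remaining conditions, define
$$
\omega_n(r)=\sup_{\theta\in\Theta(r)}d_{\rm TV}\{P_\theta^{(n)},P_\star^{(n)}\}.
$$

**Assumption 4.**

(i) $\inf_{Q\in\mathcal Q}\mathrm D(Q\|\Pi_w)=o_p(n)$.

(ii) For every $\eta>0$, $\lim_{r\downarrow0}\limsup_nP_0\{\omega_n(r)>\eta\}=0$.

(iii) $\sup_{\Theta(r_n)}g\to0$ for some sequence $r_n\to0$ with $r_n>\epsilon_n$.

**Remark 2.** Each part of Assumption 4 corresponds to a step in the argument of FLMK.

- Their Lemma 3 gives a concentration radius that involves $\kappa_n^2=n^{-1}\mathbb E\inf_{\mathcal Q}\mathrm D(Q\|\Pi_w)$, and the proof of their Theorem 2 treats that radius as vanishing. By Markov's inequality, $\kappa_n\to0$ implies (i).
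- The same proof passes from $d$-balls around $\theta_\star$ to Hellinger balls around $P_\star^{(n)}$, and (ii) supplies this link. It is automatic if $d$ dominates the Hellinger distance between predictives, or if $\omega_n(r)\le L_nr$ with $L_n=O_p(1)$.
- The proof of their Lemma 2 applies Assumption 3, which concerns $d$-balls, to an ellipsoid on which the score is nearly optimal. This presumes that the score is nearly optimal on such a ball, which is (iii).

The next result shows that (iii) usually follows from the original assumptions. It is not used in proving Theorems 1 and 2.

**Lemma 1.** *Let Assumptions 1(i) and 2 hold, set $r_n=2\epsilon_n$, and suppose that $\sup_{\Theta(r_n)}\|h\|\to0$, as is the case when $d$ is Euclidean. Then Assumption 4(iii) holds in either of the following cases:*

*(a) $\sup_{\Theta(r_n)}\|\Sigma_n^{1/2}h\|=o_p(1)$, for example because $\Sigma_n$ is bounded in operator norm;*

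*(b) $\Theta$ and $d$ do not depend on $n$.*

### A.2 Preliminary Result: A Bound on the Average Score Gap

The following inequality holds sample by sample, and uses none of the assumptions.

**Lemma 2.** *For every $B\subseteq\Theta$ with $\Pi(B)>0$, and every probability measure $Q$ on $\Theta$,*
$$
\int g\,\mathrm dQ\;\le\;2\delta_n+\sup_Bg+\frac{\mathrm D(Q\|\Pi_w)-\log\Pi(B)}{wn}. \tag{2}
$$

### A.3 Proofs of Lemmas

**Proof of Lemma 1.** Put $x=\|\Sigma_n^{1/2}h\|$ and $a_n=\|\Sigma_n^{-1/2}\Delta_n\|/n=O_p(1)$. Divide the expansion in Assumption 2(i) by $n$ and apply the Cauchy–Schwarz inequality. On the event $\{\rho_n(r)\le1\}$, this gives
$$
|g(\theta)-x^2/2|\le a_nx+2\delta_n+n^{-1}+\|h\|^2\qquad\text{for all }\theta\in\Theta(r). \tag{3}
$$
In case (a), take $r=r_n$. The event has probability tending to one, so the non-random quantity $\sup_{\Theta(r_n)}g$ tends to zero.

We reduce case (b) to case (a). Given $\eta>0$, there is a fixed $r>0$ for which $E_n=\{\rho_n(r)\le1\}$ satisfies $\liminf_nP_0(E_n)\ge1-\eta$. Otherwise we could choose $n_k\uparrow\infty$ with $P_0\{\rho_{n_k}(1/k)>1\}>\eta$, contrary to Assumption 2(ii).

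From the set $\Theta(r)-\theta_\star$, choose a basis $h_1,\dots,h_m$ of its span. At each of these finitely many fixed points, (3) gives $x^2/2\le a_nx+O_p(1)$ on $E_n$. Hence $\mathbf 1_{E_n}\|\Sigma_n^{1/2}h_j\|=O_p(1)$. The coordinates of $h$ in this basis are bounded by a constant times $\|h\|$. Once $r_n\le r$, it follows that
$$
\mathbf 1_{E_n}\sup_{\Theta(r_n)}\|\Sigma_n^{1/2}h\|\le O_p(1)\sup_{\Theta(r_n)}\|h\|=o_p(1).
$$
Since $\eta$ is arbitrary, (a) holds. ∎

**Proof of Lemma 2.** We may assume that the right side of (2) is finite. Restricting the integral in (1) to $B$, and using the definition of $\delta_n$ twice, gives
$$
\log f\;\le\; w\Big(S_n-\inf_BS_n\Big)-\log\Pi(B)\;\le\; wn\Big(2\delta_n+\sup_Bg-g\Big)-\log\Pi(B). \tag{4}
$$
Since $\mathrm dQ/\mathrm d\Pi=f\,\mathrm dQ/\mathrm d\Pi_w$,
$$
0\le\mathrm D(Q\|\Pi)=\mathrm D(Q\|\Pi_w)+\int\log f\,\mathrm dQ. \tag{5}
$$
The integral may be split in this way because $\mathrm D(Q\|\Pi_w)$ is finite and $\log f$ is bounded above. Substituting (4) into (5) and dividing by $wn$ gives (2). ∎

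### A.4 Proofs of Theorems in Section 3.2

We begin with Theorem 2, from which Theorem 1 is immediate.

**Proof of Theorem 2.** Suppose that $\mathrm D(Q_n\|\Pi_w)=o_p(n)$. By Definition 1 and Assumption 4(i), this covers $Q_n=\widehat Q$. Take $B=\Theta(r_n)$ in Lemma 2. Assumptions 1(i), 3 and 4(iii) give
$$
\int g\,\mathrm dQ_n\le2\delta_n+\sup_{\Theta(r_n)}g+\frac{\mathrm D(Q_n\|\Pi_w)/n+Cr_n^2}{\underline w}=o_p(1).
$$

Fix $r>0$. By Assumption 1(ii), there is a $c_r>0$ such that $g\ge c_r$ outside $\Theta(r)$ for all large $n$. As total variation is at most one,
$$
d_{\rm TV}\{P_\theta^{(n)},P_\star^{(n)}\}\le\omega_n(r)+g(\theta)/c_r\qquad\text{for all }\theta\in\Theta.
$$
Averaging over $Q_n$, we obtain
$$
d_{\rm TV}\{P_{Q_n}^{(n)},P_\star^{(n)}\}\le\int d_{\rm TV}\{P_\theta^{(n)},P_\star^{(n)}\}\,\mathrm dQ_n(\theta)\le\omega_n(r)+o_p(1).
$$
Thus, for every $\eta>0$,
$$
\limsup_nP_0\big[d_{\rm TV}\{P_{Q_n}^{(n)},P_\star^{(n)}\}>2\eta\big]\le\limsup_nP_0\{\omega_n(r)>\eta\}.
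$$
The right side tends to zero as $r\downarrow0$, by Assumption 4(ii). ∎

**Proof of Theorem 1.** Since $\mathrm D(\Pi_w\|\Pi_w)=0$, Theorem 2 applies to $\Pi_w$ as well as to $\widehat Q$. The triangle inequality gives the result. ∎
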